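\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\Lap}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbf Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Communication Limits of Averaging and Tracking 3D Orientations via Networked Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much communication $n$ cameras need to estimate the average of $n$ orientations that may lie anywhere in $SO(3)$. The average is defined by a piecewise analytic loss of the rotation angle.

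For moving targets, let $\sigma$ be the angle through which a target can turn while one bit crosses a link. We consider the smallest worst-case excess loss attainable by deterministic observers. On sufficiently large undirected networks with bounded diameter and bounded bottleneck width, only two exponents occur. If the loss has a corner at a positive angle, as that of the Riemannian mean does, the optimal error has exact order $\sigma^{3/4}$. Otherwise it has order $\sigma$ up to logarithmic factors. For the Euclidean mean it has exact order $\Delta\sigma$ on every undirected network of diameter $\Delta\le 1/\sigma$.

For static targets and a $C^2$ loss with a nondegenerate minimum, we consider time-invariant observers that have a continuous steady state and converge either globally, or almost globally with a dissipativity certificate. We find the exact number of real signals per link needed to deliver the average to one camera on every strongly connected network. This number is finite only for polynomials in the cosine of the angle. It is at least nine, with equality only for the Euclidean mean.
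\end{abstract}

\section{Introduction}

Cameras that compute and communicate can fuse their views of a scene without a central processor. For orientations, fusion means taking an average on $SO(3)$, and there are many averages to choose from \cite{Moakher,Hartley}. The Euclidean mean minimizes a sum of squared chordal distances, and the Riemannian mean minimizes a sum of squared angles. Medians and truncated losses are used against outliers.

Hatanaka and Fujita \cite{HF} asked for one mechanism that averages static targets and tracks moving ones. In their networked visual motion observer, neighboring cameras exchange pose estimates. For orientations within $90^\circ$ of their Euclidean mean, they bounded the averaging and tracking errors in terms of two gains. They argued that a finite communication rate forces a trade-off between the two errors. The rate is not part of their model, however, and the bounds concern one observer. This leaves a basic question: what can the \emph{best} observer do with given links, and how does the answer depend on the average?

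Distributed algorithms for the Riemannian mean appear in \cite{TVT,Kraisler}. The paper \cite{Kraisler} considers data in a convex ball and reports tracking as an empirical observation. The recent paper \cite{Budget} limits the number of agents contacted per step, and proves upper bounds for static averaging over a convex ball. Local restrictions can be avoided by exchanging matrices in the ambient space \cite{SS}, where dynamic average consensus \cite{Kia} applies. This yields the Euclidean mean, as noted for static targets in \cite[Remark 1]{HF}. Fundamental limits on communication are known for control \cite{Nair}, for tracking Gauss--Markov sources \cite{KH}, and for monitoring counts \cite{HYZ}. We know of no such limit for tracking an average of rotations.

Our main result is a data rate law for this problem. Let the targets turn with speed at most $\bar\omega$. Consider a large undirected network of bounded diameter in which a bounded number of links joins two large clusters. For deterministic observers, keeping the excess loss below $\varepsilon$ for all motions takes a bit rate of exact order
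\[
\bar\omega\,\varepsilon^{-1}\ \text{ for the Euclidean mean},\qquad
\bar\omega\,\varepsilon^{-4/3}\ \text{ for the Riemannian mean}.
\]
Every piecewise analytic loss has one of these two exponents, and the deciding property is whether it has a corner. The second rate is attained by a multirate observer that combines rare descriptions of the whole cost function with frequent short descriptions of its increments. We also give bounds for all undirected networks.

We next treat exact averaging of static targets with real-valued messages, for smooth losses and the class of observers in Definition \ref{def:exact}. The necessary message dimension turns out to be the dimension of the harmonics present in the loss. In particular, exchanging orientation estimates is in general not enough within this class, however many internal states the cameras have.

The closest mathematical work concerns a single snapshot. In quaternions, the Riemannian loss has the same singularity as $|\langle x,y\rangle|$ on $S^3$. Averages of such functions can be approximated within $\delta$ by $O(1/\delta)$ terms, and this is optimal \cite{BLM,Mat96,Siegel}. Li, Lin and Woodruff \cite{LLW} showed that storing such an average takes $1/\delta$ bits up to logarithms. Sending these summaries repeatedly costs a rate of order $\bar\omega\varepsilon^{-2}$. Moreover, a storage bound does not by itself constrain an interactive observer that only outputs a minimizer. Our new steps are a uniform entropy bound for increments, its use in real time, and a matching family of motions.

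We take the use of harmonics for lower bounds from \cite{BLM,LLW}, the use of discrepancy from \cite{Mat96,Siegel,MatBook}, and multilevel interpolation from \cite{SX}. Our dyadic use of time is in the spirit of \cite{BS}. Pasting two executions with equal messages is the fooling set method \cite{KN}, which has classical counterparts for real messages \cite{Abelson,Calsamiglia}.

Section \ref{sec:prep} formulates the network and the averages, and Section \ref{sec:obs} defines the observers. Sections \ref{sec:avg} and \ref{sec:track} analyze averaging and tracking. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

We use the following notation. The rotation angle of $R^TQ$ is $d(R,Q)\in[0,\pi]$, which is a bi-invariant Riemannian distance. Integrals and volumes refer to the Haar probability measure. For a function $f$ on $SO(3)$, $\|f\|$ is the supremum norm, $\|f\|_2$ is the $L^2$ norm, and $\osc f:=\max f-\min f$. The symbol $\log$ denotes the binary logarithm. The letters $c,C$ denote positive constants that depend only on the loss and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

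\section{Preparation for Visual Sensor Networks}\label{sec:prep}

\subsection{Target Motion and Measurement}

There are $n\ge2$ cameras $\V=\{1,\dots,n\}$. Camera $i$ measures the orientation $Q_i(t)\in SO(3)$ of its target exactly, in a common world frame. We call $\Q=(Q_1,\dots,Q_n)$ the \emph{configuration}. A motion is \emph{admissible} if $d(Q_i(t),Q_i(s))\le\bar\omega|t-s|$ for all $i$ and all $t,s\ge0$. Positions are omitted, since their average in \cite{HF} is an arithmetic mean that decouples from the orientations.

\subsection{Communication}

The links form a fixed strongly connected digraph $G=(\V,\E)$. We call $G$ undirected if every link is present in both directions. In that case $\Delta$ is its diameter, and
\[
q:=\min\{\Delta,\lfloor\log n\rfloor\}.
\]
The \emph{bottleneck width} $b$ is the least number of undirected edges between the two parts of a partition of $\V$ into two sets of at least $n/3$ cameras each.

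\subsection{Averages on $SO(3)$}

Given a \emph{loss} $\rho:[0,\pi]\to\R$, put
\[
\ell_Q(R):=\rho(d(R,Q)),\qquad F_\Q:=\frac1n\sum_{i\in\V}\ell_{Q_i}.
\]
An \emph{average} of $\Q$ is a global minimizer of the cost $F_\Q$. The Euclidean mean corresponds to $\rho(\theta)=2-2\cos\theta$, that is, $\ell_Q(R)=3-\tr(R^TQ)$. The Riemannian mean corresponds to $\rho(\theta)=\theta^2$. The following is assumed throughout.

\begin{assumption}\label{ass:loss}
The loss is continuous, and $\rho(0)=0<\rho(\theta)$ for $\theta>0$. There are angles $0=\theta_0<\dots<\theta_r=\pi$ such that the restriction of $\rho$ to each $[\theta_{\nu-1},\theta_\nu]$ extends analytically to a neighborhood of that interval.
\end{assumption}

Put $J_\nu:=\rho'(\theta_\nu^-)-\rho'(\theta_\nu^+)$ for $1\le\nu\le r$, with the convention $\rho'(\pi^+):=0$. The loss \emph{has a corner} if some $J_\nu\ne0$. Thus $\rho'(\pi^-)\ne0$ counts as a corner, because $\ell_Q$ then has a crease along the half-turns from $Q$. The value of $\rho'(0)$ plays no role. The loss is \emph{smooth} if $\ell_I$ is $C^2$ on $SO(3)$ and $\rho''(0)>0$.

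Let $U_l$, $l\ge0$, be the real orthogonal irreducible representation of dimension $2l+1$. Its character at angle $\theta$ is $\chi_l(\theta)=\sum_{|m|\le l}\cos m\theta$. The entries of $\sqrt{2l+1}\,U_l$ form an orthonormal basis of a space $\mathcal H_l$, and these spaces decompose $L^2$. The Laplacian $\Lap=-\operatorname{div}\nabla$ acts on $\mathcal H_l$ as $l(l+1)$. Also,
\begin{equation}\label{eq:U}
\|U_l(Q)-U_l(Q')\|_F^2=\sum_{|m|\le l}4\sin^2\frac{m\,d(Q,Q')}2 .
\end{equation}

For a measure or density $\mu$, let $\T\mu:=\int\ell_Q\,d\mu(Q)$. The rotation angle has density $(1-\cos\theta)/\pi$, so $\T$ acts on $\mathcal H_l$ as the scalar
\[
\lambda_l=\frac1{\pi(2l+1)}\int_0^\pi\rho(\theta)\big(\cos l\theta-\cos(l+1)\theta\big)\,d\theta .
\]
Equivalently, in $L^2$,
\begin{equation}\label{eq:series}
\ell_Q(R)=\sum_{l\ge0}(2l+1)\lambda_l\tr\big(U_l(R)^TU_l(Q)\big).
\end{equation}
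We define the \emph{harmonic dimension} of the loss by
\[
D:=\sum_{l\ge1,\ \lambda_l\ne0}(2l+1)^2 .
\]
It is finite exactly when $\rho$ is a polynomial in $\cos\theta$. In that case \eqref{eq:series} gives smooth maps $\Psi,\Phi:SO(3)\to\R^D$ with
\begin{equation}\label{eq:finite}
\ell_Q(R)=\lambda_0+\langle\Psi(R),\Phi(Q)\rangle .
\end{equation}
We always have $D\ge9$, with equality exactly for positive multiples of the Euclidean loss.

\begin{lemma}\label{lem:mult}
For $l\ge1$ we have $|\lambda_l|\le Cl^{-3}$. If the loss has no corner, then $|\lambda_l|\le Cl^{-4}$. If it has a corner, then $\sum_{l=L}^{2L}\lambda_l^2\ge cL^{-5}$ for all large $L$.
\end{lemma}
\begin{IEEEproof}
Three integrations by parts on each piece give
\[
\int_0^\pi\rho(\theta)\cos l\theta\,d\theta
=\frac1{l^2}\Big(\sum_\nu J_\nu\cos l\theta_\nu-\rho'(0)\Big)+O(l^{-3}).
\]
Subtracting the same formula for $l+1$ yields
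\[
\lambda_l=\frac1{\pi l^3}\sum_\nu J_\nu\sin\frac{\theta_\nu}2\,
\sin\big((l+\tfrac12)\theta_\nu\big)+O(l^{-4}).
\]
The frequencies $\theta_\nu\in(0,\pi]$ are distinct. Hence the mean square of the last sum over $L\le l\le2L$ has a positive limit if some $J_\nu\ne0$.
\end{IEEEproof}

\section{Networked Observers}\label{sec:obs}

In both models below, the design may depend on the graph and on the identity of each camera.

\subsection{Analog Observers}

Camera $i$ has a state $x_i$ in a manifold $X_i$ of any finite dimension. A link $e=(j,i)$ carries a message $y_e$ in a manifold $Y_e$ of dimension $m_e$. All manifolds are smooth and without boundary. The observer is
\begin{equation}\label{eq:analog}
\dot x_i=f_i\big(x_i,Q_i,(y_e)_{e\text{ enters }i}\big),\qquad
y_{(j,i)}=\kappa_{(j,i)}(x_j),\qquad \bar R_i=r_i(x_i).
\end{equation}
The maps $f_i$ and $\kappa_e$ are locally Lipschitz. The readouts $r_i:X_i\to SO(3)$ may be discontinuous. The orientation part of the observer in \cite{HF} has this form with $X_i=Y_e=SO(3)$, so that $m_e=3$.

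\subsection{Digital Observers}

Time is divided into equal slots. In each slot, every directed link carries one bit, which arrives at the end of the slot. The bit is an arbitrary deterministic function of the time and of all that the sender has measured and received up to the start of the slot. The estimate $\bar R_i(t)$ is an arbitrary deterministic function of the information available to camera $i$ at time $t$. The cameras share a clock, know $\bar\omega$, and have unlimited memory and computing power. The relevant parameter is
\[
\sigma:=\frac{\bar\omega}{\text{bit rate of a link}} .
\]
We rescale time so that $\bar\omega=1$ and a slot has length $\sigma$.

\section{Averaging Performance Analysis}\label{sec:avg}

In this section the targets are static and the observer is analog.

\subsection{Definition of Averaging Performance}

Fix a nonempty set of \emph{reporting} cameras, whose estimates are required to be correct.

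\begin{definition}\label{def:exact}
The observer \eqref{eq:analog} achieves \emph{exact averaging} if (A1)--(A3) hold.

(A1) For every $\Q$ and almost every initial state, the solution exists for all $t\ge0$, and the reported estimates approach the set of averages of $\Q$.

(A2) On the configurations with a unique average there is a continuous choice of equilibrium $x^*(\Q)$. Each reporting readout is continuous at this equilibrium and returns the average there.

(A3) Either (A1) holds for every initial state, or the observer is \emph{dissipative} in the following sense. There are supply rates $w_i(y,y^*)$, independent of $\Q$ and involving only the links incident to $i$, such that $\sum_iw_i(y,y^*)\le0$ for the message vectors $y,y^*$ of any two states. For each equilibrium $x^*$ in (A2), with messages $y^*$, each camera has a $C^1$ function $V_i$ with a strict local minimum at $x_i^*$. It satisfies $\dot V_i\le w_i(y,y^*)$ whenever $x_i$ and the incoming messages are near their equilibrium values.
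\end{definition}

\begin{remark}
Condition (A2) follows from (A1) if each configuration with a unique average has an almost globally asymptotically stable equilibrium at which the readouts are continuous. Indeed, small sublevel sets of a strict Lyapunov function stay invariant under small changes of $\Q$. They have positive measure, so they contain the perturbed equilibrium.

The dissipative case in (A3) allows state spaces such as $SO(3)$, on which global asymptotic stability is impossible. An example of admissible supply rates is given by passive nodes with diffusive coupling on a balanced graph: $w_i=\tilde y_i^T\sum_{(j,i)\in\E}(\tilde y_j-\tilde y_i)$, where $\tilde y=y-y^*$.
\end{remark}

\subsection{Auxiliary Results}

We use the following extension of the Borsuk--Ulam theorem.

\begin{fact}[{\cite[\S33]{CF}}]\label{fact:cf}
A null-homotopic continuous map from $S^k$ into a smooth manifold of dimension at most $k$ takes equal values at some pair of antipodal points.
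\end{fact}

An \emph{$\eta$-partition} is a partition of $\V$ into $K\ge2$ groups of at least $\eta n$ cameras each. The next lemma provides many configurations in which the contributions of the groups cancel.

\begin{lemma}\label{lem:family}
Let the loss be smooth, let $\eta>0$, and let $N\le D$ be a positive integer. There is $n_0$ such that, for $n\ge n_0$ and every $\eta$-partition, we can find a convex body $\mathcal B=-\mathcal B$ of dimension at least $(K-1)N$, a continuous family $(\Q(u))_{u\in\mathcal B}$ and an open set $\mathcal U\subset SO(3)$ with these properties.

(a) Each $\Q(u)$ has a unique average, and it lies in $\mathcal U$.

(b) For each $u\in\partial\mathcal B$ there is a configuration that agrees on every group with $\Q(u)$ or with $\Q(-u)$, and has no average in $\mathcal U$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:family}.
\end{IEEEproof}

\subsection{Averaging Performance}

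\begin{theorem}\label{thm:avg}
Let the loss be smooth.

(i) Let $\eta>0$, let $N\le D$ be a positive integer, and let $n\ge n_0(\rho,\eta,N)$. For every $\eta$-partition into $K$ groups, exact averaging requires
\[
\sum_{e\text{ joins different groups}}m_e\ \ge\ (K-1)N .
\]

(ii) If $D<\infty$, every strongly connected graph admits exact averaging with convergence from all initial states. One can take $m_e\le D$ if one camera reports or if the graph is undirected, and $m_e\le2D$ in all cases.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:avg}.
\end{IEEEproof}

\begin{corollary}\label{cor:avg}
For a smooth loss, the least $m$ such that every strongly connected graph admits exact averaging at one camera with all $m_e\le m$ is $D$. No such $m$ exists if $D=\infty$.
\end{corollary}
\begin{IEEEproof}
Cut a long directed ring into $K=N+1$ nearly equal arcs. Part (i) gives $m\ge N^2/(N+1)>N-1$ for every integer $N\le D$. Part (ii) gives the converse.
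\end{IEEEproof}

The Euclidean mean adopted in \cite{HF} is thus the unique cheapest smooth average. Even for this mean, exchanging orientation estimates cannot give exact averaging when two large, equal clusters are joined by one two-way link, because $3+3<9$.

Definition \ref{def:exact} does not cover all designs. For example, it leaves out observers that need a special initialization or use a clock to multiplex their messages. The digital model permits both.

\section{Tracking Performance Analysis}\label{sec:track}

In this section the graph is undirected and the observer is digital. We write $F_t:=F_{\Q(t)}$.

\subsection{Definition of Tracking Performance}

The average can jump while the targets move continuously. We therefore measure the error in terms of the cost that defines it.

\begin{definition}
A digital observer achieves \emph{tracking error $\varepsilon$} if there is a finite $T$ such that
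\[
F_t(\bar R_i(t))-\min F_t\le\varepsilon
\]
for all $i\in\V$, all $t\ge T$ and all admissible motions. The infimum of such $\varepsilon$ over all digital observers is denoted by $\varepsilon^*$.
\end{definition}

For the Euclidean loss and coinciding targets, this excess loss equals the orientation error function of \cite{HF}.

\subsection{Description of the Moving Cost}

Costs and their increments over a time $a$ lie in the convex sets
\[
\K:=\conv\{\pm\ell_Q\},\qquad
\K_a:=\conv\{\ell_Q-\ell_{Q'}:\ d(Q,Q')\le a\}.
\]
Let $H(\mathcal A,\delta)$ be the logarithm of the least number of balls of radius $\delta$, in the supremum norm, that cover $\mathcal A$.

\begin{lemma}\label{lem:entropy}
We have $H(\K,\delta)\le C/\delta$ for all $\delta>0$. For $0<\delta\le1$,
\begin{align}
H(\K_a,\delta)&\le Ca^{6/5}\delta^{-7/5}&&\text{if }0<a\le1,\label{eq:H1}\\
H(\K_a,\delta)&\le C(a/\delta)^{3/2}\log^{7/2}(2/\delta)&&\text{if }a\ge\delta,\label{eq:H2}\\
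H(\K_a,\delta)&\le C(a/\delta)\log^2(2/\delta)&&\text{if }a\ge\delta\text{ and there is no corner}.\label{eq:H3}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:entropy}.
\end{IEEEproof}

The exponent of $a$ in \eqref{eq:H1} exceeds one, so shorter increments cost fewer bits per unit time. This lets us send increments on all dyadic time scales at once. Let $\nu(\delta)\le C\log(2/\delta)$ be the number of bits needed to specify a rotation within angle $\delta$.

\begin{lemma}[Multirate observer]\label{lem:multi}
Let $h>0$, $a_k:=2^{-k}h$ and $\delta_k\in(0,1]$ for $0\le k\le k^*$. Let $B_k$ be positive integers with
\[
B_0\ge\min\{H(\K,\delta_0),\,n\nu(\delta_0)\},\qquad
B_k\ge H(\K_{a_k},\delta_k)\quad(k\ge1).
\]
If $\sum_kB_k/a_k\le1/(8q^2\sigma)$, then
\[
\varepsilon^*\le C\Big(q\sum_k\delta_k+a_{k^*}+q^2\Delta\sigma\Big).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:multi}.
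\end{IEEEproof}

Conversely, when there is a corner, displacements of size $h$ can encode about $h^{-3}$ bits that matter at accuracy $h^3$.

\begin{lemma}\label{lem:hard}
Suppose that the loss has a corner. There are $h_0,C_0>0$ such that the following holds whenever $h\le h_0$, $nh^3\ge C_0\log n$, and $\V$ is split into sets $A,B$ of at least $n/3$ cameras each. There are a set $\mathcal S$ with $\log|\mathcal S|\ge ch^{-3}$, configurations $\Q(s,s')$ for $s,s'\in\mathcal S$, and functions $F^0,g_s$ such that:

(a) the orientations in $A$ depend only on $s$, those in $B$ depend only on $s'$, and any two values of one orientation are within $2h$;

(b) $F_{\Q(s,s')}=F^0+g_s-g_{s'}$, and $\osc F^0\le C(\log n)/n$;

(c) $\osc(g_s-g_{s'})\ge ch^3$ whenever $s\ne s'$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:hard}.
\end{IEEEproof}

\subsection{Tracking Performance}

We can now state the main result.

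\begin{theorem}\label{thm:track}
Let $G$ be undirected and connected, let $\Delta\sigma\le1$, and put $\Lambda:=\log(2/\sigma)$.

(i) For the Euclidean mean, $c\Delta\sigma\le\varepsilon^*\le C\Delta\sigma$. The upper bound holds whenever $D<\infty$.

(ii) If the loss has no corner, then
\[
c\Delta\sigma-\frac Cn\ \le\ \varepsilon^*\ \le\ Cq^3\big(\Delta\sigma+\sigma\Lambda^4\big).
\]

(iii) If the loss has a corner, then
\[
c\Big(\Delta\sigma+\Big(\frac\sigma b\Big)^{3/4}\Big)-C\frac{\log n}n
\ \le\ \varepsilon^*\ \le\
Cq^3\Big(\Delta\sigma+\min\big\{\sigma^{3/4},\,n^{1/3}\sigma\Lambda^5\big\}\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:track}.
\end{IEEEproof}

Since $q\le\Delta$, we obtain the following dichotomy.

\begin{corollary}\label{cor:track}
In Theorem \ref{thm:track}, let $\Delta$ and $b$ be bounded by a fixed number, on which the constants may now depend. If the loss has a corner and $n/\log n\ge C\sigma^{-3/4}$, then
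\[
\varepsilon^*\asymp\sigma^{3/4}.
\]
If it has no corner and $n\ge C/\sigma$, then $c\sigma\le\varepsilon^*\le C\sigma\Lambda^4$.
\end{corollary}

The condition on $n$ in the first statement is optimal up to logarithms, because of the term $n^{1/3}\sigma\Lambda^5$ in (iii). For the same range of $n$ and arbitrary diameter, (iii) determines $\varepsilon^*$ within a factor $O(\log^3n)$ as long as $b$ is bounded. This includes paths, rings and trees of bounded degree.

\section{Examples}\label{sec:ex}

Table \ref{tab} applies Corollaries \ref{cor:avg} and \ref{cor:track} to common averages. The last column refers, for instance, to two large, equal stars with their hubs joined, where $\Delta=3$ and $b=1$. A dash means that the loss is not smooth, so that Corollary \ref{cor:avg} does not apply.

\begin{table}[ht]
\centering
\caption{Signals per link and optimal tracking error ($0<k<2$ is fixed)}\label{tab}
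\begin{tabular}{llcc}
\hline
Average & $\rho(\theta)$ & Signals & Order of $\varepsilon^*$\\
\hline
Euclidean mean & $2-2\cos\theta$ & $9$ & $\sigma$\\
Chordal Geman--McClure & $(1-\cos\theta)/(k+1-\cos\theta)$ & $\infty$ & $\sigma$, up to logarithms\\
Chordal median & $\sin(\theta/2)$ & -- & $\sigma$, up to logarithms\\
Riemannian mean & $\theta^2$ & -- & $\sigma^{3/4}$\\
Riemannian median & $\theta$ & -- & $\sigma^{3/4}$\\
Quaternion mean & $1-\cos(\theta/2)$ & -- & $\sigma^{3/4}$\\
Truncated Euclidean mean & $\min\{1-\cos\theta,k\}$ & -- & $\sigma^{3/4}$\\
\hline
\end{tabular}
\end{table}

Rejecting outliers by a hard threshold therefore changes the exponent of the required bit rate. A smoothly saturating chordal loss or the chordal median does not.

\section{Conclusions}\label{sec:con}

On large networks of bounded diameter and bottleneck width, a corner in the loss decides between the tracking exponents $1$ and $3/4$. For smooth losses, the harmonic dimension gives the message size needed for exact averaging. The Euclidean mean is optimal in both respects.

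These are worst-case results over all of $SO(3)$. The lower bounds use widely dispersed targets, and we do not claim that the multirate observer is computationally efficient. We have not settled the cases of randomized observers, wide bottlenecks, or $n$ well below $\sigma^{-3/4}$.

\appendices

\section{Proof of Lemma \ref{lem:family}}\label{app:family}

Let $E$ be a finite sum of spaces $\mathcal H_l$ with $l\ge1$ and $\lambda_l\ne0$, such that $\dim E\ge N$. Put
\[
\mathcal B:=\Big\{u\in E^K:\ \sum_ku_k=0,\ \max_k\|u_k\|\le\tfrac12\Big\}.
\]

If $v\in E$ and $\|v\|=1/2$, then $\T v$ is nonzero and has mean zero. By compactness there is $c_0>0$ with $\min(\eta\T v)\le-c_0$ for all such $v$. Choose an open neighborhood $\mathcal U$ of $I$ on which all these functions $\eta\T v$ differ from their values at $I$ by less than $c_0/4$. Choose $\gamma\in(0,1/4)$ with $\gamma\max\rho<c_0/4$.

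For $v\in E$ with $\|v\|\le1/2$, let $\phi_v$ be the time-one flow of the vector field $\nabla\Lap^{-1}v/(1+tv)$. The density $1+tv$ solves the continuity equation for this field. Hence $\phi_v$ carries Haar measure to the density $1+v$, as in Moser's construction \cite{Moser}. Moreover, $\phi_v(P)$ is continuous in $(v,P)$.

Fix an equidistributed sequence $P_1,P_2,\dots$ and put $p:=\lfloor\eta n/2\rfloor$. For any $u\in E^K$ with all $\|u_k\|\le1/2$, define $\Q(u)$ as follows. In group $k$, a fixed set of $p$ cameras sees $\phi_{u_k}(P_1),\dots,\phi_{u_k}(P_p)$. At least $n/2$ cameras remain in total. Of these, $\lfloor\gamma n\rfloor$ see $I$ and the others see $P_1,P_2,\dots$. As $n\to\infty$,
\begin{equation}\label{eq:limit}
F_{\Q(u)}\ \longrightarrow\ (1-\gamma)\lambda_0+\gamma\ell_I+\frac\eta2\,\T\sum_ku_k
\end{equation}
in $C^2$, uniformly in $u$ and in $K\le1/\eta$. This holds because the $R$-derivatives of $\ell_{\phi_v(P)}(R)$ of order at most two form a bounded equicontinuous family of functions of $P$.

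For $u\in\mathcal B$, the limit has a unique minimum at $I$, and this minimum is nondegenerate. This gives (a) for large $n$.

For $u\in\partial\mathcal B$, choose $k$ with $\|u_k\|=1/2$. Replacing $u$ by $-u$ if necessary, assume $\T u_k(I)\ge0$. Use $\Q(u)$ on group $k$ and $\Q(-u)$ on the other groups. The sum in \eqref{eq:limit} becomes $2u_k$, so the nonconstant part of the limit is $\gamma\ell_I+\eta\T u_k$. This function is at least $-c_0/4$ on $\mathcal U$, while its minimum is at most $-3c_0/4$. This gives (b) for large $n$.

\section{Proof of Theorem \ref{thm:avg}}\label{app:avg}

(i) Suppose that the inequality fails, and take the family of Lemma \ref{lem:family}. By (A2), the messages on links between groups at $x^*(\Q(u))$ define a continuous map on $\mathcal B$. Its target is a manifold of dimension at most $\dim\partial\mathcal B$. Its restriction to $\partial\mathcal B$ is null-homotopic. By Fact \ref{fact:cf}, these messages are the same for $u$ and $-u$, for some $u\in\partial\mathcal B$.

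Let $\Q^\circ$ be the configuration in Lemma \ref{lem:family}(b). Define a state $x^\circ$ by copying, on each group, the corresponding part of $x^*(\Q(u))$ or $x^*(\Q(-u))$. Every camera then has the same state, measurement and incident messages as in the equilibrium from which it was copied. Thus $x^\circ$ is an equilibrium for $\Q^\circ$. Its reported estimates lie in $\mathcal U$, which contains no average of $\Q^\circ$. Hence (A1) cannot hold for every initial state.

If the observer is dissipative, copy the functions $V_i$ in the same way. Their sum has a strict local minimum at $x^\circ$. Near $x^\circ$ its derivative is at most $\sum_iw_i(y,y^\circ)\le0$, where $y^\circ$ denotes the messages at $x^\circ$. So $x^\circ$ is Lyapunov stable. The reporting readouts are continuous there. For an open set of initial states, the reported estimates therefore stay in a compact subset of $\mathcal U$. This contradicts (A1).

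(ii) Choose a spanning tree directed towards a reporting camera, and another directed away from it. With $\Phi$ as in \eqref{eq:finite}, run
\[
\dot z_i=-z_i+\frac1n\Phi(Q_i)+\sum_{j\text{ child of }i}z_j
\]
on the first tree. Put $\zeta_{\rm root}:=z_{\rm root}$, and run $\dot\zeta_i=\zeta_{{\rm parent}(i)}-\zeta_i$ on the second. This linear cascade is exponentially stable, and its equilibrium is continuous in $\Q$. At the equilibrium, every $\zeta_i$ equals $\frac1n\sum_j\Phi(Q_j)$.

Let $\bar R_i$ be any minimizer of $\langle\Psi(\cdot),\zeta_i\rangle$. The set of minimizers is upper semicontinuous in $\zeta_i$. This gives (A1) for all initial states, and also (A2). Each tree uses $D$ signals per link. The second tree is unnecessary if only the root reports. In an undirected graph we take it to be the reverse of the first.

\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

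We use four known results.

\begin{fact}\label{fact:tools}
(a) \cite{Basu} Consider the fibers in $\R^3$ of a fixed closed set definable in an o-minimal structure. Any $m$ of them produce $O(m^3)$ membership patterns.

(b) (Haussler's packing lemma \cite[Lemma 5.14]{MatBook}) Suppose that a system of subsets of a finite set $X$ has $O(m^3)$ traces on every $m$ points. Then a subfamily whose pairwise symmetric differences are at least $\eta|X|$ has $O(\eta^{-3})$ members.

(c) \cite{LM} Let $v_j\in\R^k$, $x_0\in[-1,1]^k$ and $t_j\ge0$ satisfy $\sum_je^{-t_j^2/16}\le k/16$. There is $x\in[-1,1]^k$, with at least $k/2$ coordinates equal to $\pm1$, such that $|\langle x-x_0,v_j\rangle|\le t_j|v_j|$ for all $j$. By compactness, countably many $v_j$ are allowed.

(d) (Dual Sudakov inequality \cite[Section 3.3]{LT}) Let $\|\cdot\|_*$ be a seminorm on $\R^m$ and let $\xi$ be a standard Gaussian vector. The Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|\xi\|_*/t)^2)$ balls of $\|\cdot\|_*$-radius $t$.
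\end{fact}

Let $\mathcal G$ consist of all linear combinations $g$ of at most nine functions $\ell_Q$ such that $\|g\|\le1$. The next lemma adapts Matou\v sek's discrepancy argument \cite[Chapter 5]{MatBook} to these functions.

\begin{lemma}\label{lem:sparse}
Let $\mathcal G_0\subset\mathcal G$ be finite and contain $0$. For every $N\ge1$, each element of $\conv\mathcal G_0$ is within $CN^{-2/3}$ of the arithmetic mean of $N$ elements of $\mathcal G_0$, with repetitions allowed.
\end{lemma}
\begin{IEEEproof}
Parametrize $SO(3)$ by exponential coordinates on the closed ball of radius $\pi$ in $\R^3$. By Assumption \ref{ass:loss}, the sets $\{R:g(R)\ge t\}$, with $g\in\mathcal G$ and $t\in\R$, are fibers of one closed set definable in the o-minimal structure $\R_{\rm an}$ of restricted analytic functions. So Fact \ref{fact:tools}(a) applies to them.

Given $g_1,\dots,g_k\in\mathcal G$, put $v(R):=(g_i(R))_i$. Let $S_R:=\{(i,t):g_i(R)\ge t\}$, where $t$ runs over a uniform grid in $[-1,1]$. If $|v(R)-v(R')|>2^{-s}\sqrt k$, then the $\ell^1$ distance of these vectors exceeds $4^{-s}k/2$. For a fine enough grid, $S_R$ and $S_{R'}$ then differ on at least a fraction $4^{-s}/8$ of the pairs. By Fact \ref{fact:tools}(b), for each integer $s\ge0$ the set $\{v(R)\}$ contains a $2^{-s}\sqrt k$-net $\mathcal N_s$ with $|\mathcal N_s|\le C_164^s$.

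Suppose $k\ge32C_1$, and let $s_0$ be the largest integer with $C_164^{s_0}\le k/32$. Apply Fact \ref{fact:tools}(c) with threshold $0$ for the vectors of $\mathcal N_{s_0}$. For $s>s_0$, use threshold $10\sqrt{s-s_0}$ for the difference between each vector of $\mathcal N_s$ and a nearest vector of $\mathcal N_{s-1}$. The hypothesis holds because
\[
\frac k{32}\sum_{i\ge0}\big(64e^{-25/4}\big)^i\le\frac k{16}.
\]
Telescoping along the nets gives, for all $R$,
\[
|\langle x-x_0,v(R)\rangle|\le\sum_{s>s_0}10\sqrt{s-s_0}\;2^{1-s}\sqrt k\le Ck^{1/3}.
\]
Start from $x_0=0$ and repeat on the coordinates that are not yet $\pm1$. Their number at least halves each time. When fewer than $32C_1$ remain, round them arbitrarily. We obtain signs with $\|\sum_ix_ig_i\|\le Ck^{1/3}$.

For even $k$, keep the smaller sign class and pad it with zeros to $k/2$ terms. This changes the arithmetic mean by at most $Ck^{-2/3}$. Now approximate the given element within $N^{-2/3}$ by a mean of $2^iN$ terms, with $i$ large, and halve $i$ times. The errors sum to at most $CN^{-2/3}$.
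\end{IEEEproof}

\emph{Multilevel expansion.}
Let $Z$ be the boundary of $[-1,1]^4$. For $z\in Z$, let $f(z):=\ell_Q$, where $Q$ is the rotation of the unit quaternion $z/|z|$. The map $f$ is Lipschitz into the continuous functions on $SO(3)$. Rotations at distance at most $a$ have preimages at distance at most $Ca$.

For $j\ge0$, the grid $Z_j:=Z\cap2^{-j}\mathbb Z^4$ has at most $C8^j$ points. Define
\[
\beta_{j,p}(z):=\prod_{i=1}^4(1-2^j|z_i-p_i|)_+,\qquad
I_jf(z):=\sum_{p\in Z_j}\beta_{j,p}(z)f(p),\qquad I_{-1}f:=0 .
\]
At each $z\in Z$ the weights sum to one, and at most eight are nonzero. Hence $g_{j,p}:=f(p)-I_{j-1}f(p)$ combines at most nine functions $\ell_Q$, and $\|g_{j,p}\|\le C_22^{-j}$. Since $I_j$ reproduces $I_{j-1}f$ and $I_jf\to f$,
\[
f(z)=\sum_{j\ge0}\sum_{p\in Z_j}\beta_{j,p}(z)g_{j,p}.
\]
Also $\sum_p|\beta_{j,p}(z)-\beta_{j,p}(z')|\le C\min\{1,2^j|z-z'|\}$. With $\mathcal A_j:=\conv\{0,\pm2^jg_{j,p}/C_2:p\in Z_j\}$, it follows that
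\begin{equation}\label{eq:mink}
\K\subset\sum_{j\ge0}C2^{-j}\mathcal A_j,\qquad
\K_a\subset\sum_{j\ge0}C\min\{2^{-j},a\}\mathcal A_j .
\end{equation}

We have $H(\mathcal A_j,\eta)=0$ for $\eta\ge1$. For $\eta<1$, Lemma \ref{lem:sparse} gives $H(\mathcal A_j,\eta)\le\log\binom{N+M}N$ with $N\le C\eta^{-3/2}$ and $M\le C8^j$. This is at most $N\log(M+1)$. It is also at most $N\log(1+M/N)+M\log(1+N/M)$. Using $\ln(1+x)\le x^\alpha/\alpha$ with exponents $\alpha$ and $1-\alpha$, we obtain for all $\eta>0$ and $0<\alpha<1$
\begin{equation}\label{eq:Aj}
H(\mathcal A_j,\eta)\le C(j+1)\eta^{-3/2},\qquad
H(\mathcal A_j,\eta)\le C_\alpha8^{j\alpha}\eta^{-3(1-\alpha)/2}.
\end{equation}

\emph{The bound for $\K$, and \eqref{eq:H1}.}
Let $\delta\le1$. Cover the $j$th summand in \eqref{eq:mink} with radius $\delta/(4(1+|j-j_0|)^2)$, where $j_0\ge0$ is chosen below. These radii sum to less than $\delta$. All but finitely many summands are covered by one ball about zero.

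For $\K$, take $8^{j_0}\asymp1/\delta$. By \eqref{eq:Aj}, the $j$th summand contributes at most
\[
C_\alpha8^{j_0}(1+|j-j_0|)^3\,2^{(j-j_0)(9\alpha-3)/2}.
\]
Use $\alpha=1/2$ for $j<j_0$ and $\alpha=1/15$ for $j\ge j_0$. The sum is at most $C/\delta$. The case $\delta>1$ follows because $\K$ is bounded.

For $\K_a$, take $2^{-j_0}\asymp a$ and $\alpha=1/15$. The $j$th summand contributes at most
\[
C(1+|j-j_0|)^3\,2^{j/5}\min\{2^{-j},a\}^{7/5}\delta^{-7/5}.
\]
Apart from the polynomial factor, these terms decay geometrically on both sides of $j_0$. Their sum gives \eqref{eq:H1}.

\emph{Proof of \eqref{eq:H2}.}
Put $\Lambda_\delta:=\log(2/\delta)$. Keep the first $O(\Lambda_\delta)$ summands, so that the remainder has norm at most $\delta/2$. Cover each with radius $c\delta/\Lambda_\delta$. By the first bound in \eqref{eq:Aj}, each contributes at most $C\Lambda_\delta(a\Lambda_\delta/\delta)^{3/2}$. Summing gives \eqref{eq:H2}.

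\emph{Proof of \eqref{eq:H3}.}
Now $|\lambda_l|\le Cl^{-4}$. Truncating \eqref{eq:series} at $L:=\lceil1/\delta\rceil$ therefore causes a uniform error of at most $C\delta$. Put
\[
\Psi_L(R):=\big(U_l(R)/l\big)_{l=1}^L,\qquad
\Phi_L(Q):=\big(l(2l+1)\lambda_lU_l(Q)\big)_{l=1}^L .
\]
In the Euclidean norm, $|\Psi_L|\le C\sqrt{\Lambda_\delta}$. By \eqref{eq:U}, $\Phi_L$ is $C\sqrt{\Lambda_\delta}$-Lipschitz and $\Psi_L$ is $CL$-Lipschitz.

Round all orientations to a $\delta$-net. Each element of $\K_a$ is then within $C\delta$ of some $\langle\Psi_L(\cdot),w\rangle$, where $w$ lies in the convex hull of at most $C\delta^{-6}$ fixed vectors of length at most $Ca\sqrt{\Lambda_\delta}$. Averaging $N$ independent samples (Maurey's argument) covers this hull by $2^{CN\Lambda_\delta}$ Euclidean balls of radius $Ca\sqrt{\Lambda_\delta/N}$.

Let $\|w\|_*:=\sup_R|\langle\Psi_L(R),w\rangle|$. The space has dimension $O(L^3)$, so a Gaussian union bound over an $L^{-3}$-net of $SO(3)$ gives $\mathbb E\|\xi\|_*\le C\Lambda_\delta$. Apply Fact \ref{fact:tools}(d) with $t=\sqrt{\Lambda_\delta/N}$. Each Euclidean ball is covered by $2^{CN\Lambda_\delta}$ balls of $\|\cdot\|_*$-radius $Ca\Lambda_\delta/N$. Taking $N=\lceil a\Lambda_\delta/\delta\rceil$ and rescaling $\delta$ by a constant proves \eqref{eq:H3}.

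\section{Proof of Lemma \ref{lem:multi}}\label{app:multi}

\emph{Routing.}
We arrange the cameras in a rooted hierarchy of depth at most $q$. Each camera is joined to its parent by a path of at most $2\Delta$ edges of $G$, and the paths of cameras of equal depth are edge-disjoint.

If $q=\Delta$, a breadth-first tree has these properties. Otherwise, take as root a vertex whose removal from that tree leaves components of at most half its size, and recurse in each component. The depth is at most $\lfloor\log n\rfloor$. The path from the root of a component to its parent uses only that component and its attaching edge, which gives the disjointness.

Assign the slots cyclically to the $q$ depths. Each camera then has a two-way channel to its parent. The channel accepts one bit every $q\sigma$ time units and delivers it within time $\tau:=2\Delta q\sigma$.

\emph{Scheduling.}
Let $p_k$ be the largest power of two not exceeding $a_k/(4q^2\sigma B_k)$. The hypothesis gives $p_k\ge2$ and $\sum_k1/p_k\le1$. By Kraft's inequality there are disjoint residue classes, one modulo each $p_k$. On every channel, give stream $k$ the sending instants in its class. Each interval of length $a_k/(2q)$ contains at least $B_k$ of these instants.

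\emph{Aggregation.}
At each positive multiple $t$ of $a_k$, stream $k$ starts a job. The job approximates $F_t$ if $k=0$, and $F_t-F_{t-a_k}$ if $k\ge1$. This function is the mean of $n$ terms in the convex set $\K$ or $\K_{a_k}$, and each camera knows its own term. Choose a $2\delta_k$-net \emph{inside} this set with at most $2^{B_k}$ elements.

Starting from the greatest depth, each camera averages its own term, with weight one, and the net points received from its children, with the sizes of their subtrees as weights. By convexity the result lies in the same set. The camera rounds it to the net and sends the index to its parent. The rounded result at the root has error at most $2(q+1)\delta_k$, and its index is relayed to all cameras. If $B_0\ge n\nu(\delta_0)$, stream $0$ may instead collect and distribute all rounded orientations, with error at most $C\delta_0$.

A job has $2q$ stages, each of duration $a_k/(2q)+\tau$. It is therefore complete after time $a_k+2q\tau$. It feeds each directed channel during only one interval of length $a_k/(2q)$, so successive jobs do not conflict.

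\emph{Reconstruction.}
At a large time $t$, put
\[
t_k:=a_k\Big(\Big\lfloor\frac{t-2q\tau}{a_k}\Big\rfloor-1\Big).
\]
All jobs of stream $k$ started by time $t_k$ are complete, and $t_k-t_{k-1}\in\{a_k,2a_k\}$. Hence
\[
F_{t_{k^*}}=F_{t_0}+\sum_{k=1}^{k^*}(F_{t_k}-F_{t_{k-1}})
\]
is approximated by adding at most two completed jobs from each stream. Since $t-t_{k^*}\le2a_{k^*}+4q^2\Delta\sigma$ and $\rho$ is Lipschitz, every camera knows $F_t$ with uniform error at most $C(q\sum_k\delta_k+a_{k^*}+q^2\Delta\sigma)$. It reports a minimizer of its approximation. The excess loss is at most twice the uniform error.

\section{Proof of Lemma \ref{lem:hard}}\label{app:hard}

We first construct a well spread configuration with nearly constant cost, by Beck's pigeonhole method \cite[Section 4.5]{MatBook}.

\begin{lemma}\label{lem:flat}
For disjoint measurable sets $O_1,\dots,O_M\subset SO(3)$ and $n\ge2$, there is a configuration $\mathbf P$ with
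\[
\osc F_{\mathbf P}\le C\frac{\log n}n,\qquad
\sum_j\big|\#\{i:P_i\in O_j\}-n\operatorname{vol}O_j\big|\le CM\log n .
\]
\end{lemma}
\begin{IEEEproof}
Let $\Gamma(Q):=(\ell_Q,(1_{O_j}(Q))_j)$, and give pairs $(f,u)$ the norm $\|f\|+|u|_1/M$. The unit ball of $\ell_1^M$ is covered by $(1+4/(M\delta))^M\le e^{4/\delta}$ balls of radius $M\delta/2$. Together with Lemma \ref{lem:entropy}, this shows that the convex hull of $0$ and the range of $\Gamma$ is covered by $2^{C_3/\delta}$ balls of radius $\delta$, for every $\delta>0$.

Given $k$ points $Q_i$, classify the subsets $S\subset\{1,\dots,k\}$ by their size and by a covering ball of radius $10C_3/k$ that contains $\frac1k\sum_{i\in S}\Gamma(Q_i)$. Some class has at least $2^{0.9k}/(k+1)$ members. A Hamming ball of radius $k/10$ has at most $2^{k/2}$ members. So, for $k$ above an absolute constant, two sets in one class differ in more than $k/10$ places. The difference of their indicators gives equally many signs $+1$ and $-1$ to these points, and the signed sum of the $\Gamma(Q_i)$ has norm at most $20C_3$.

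Let $k$ be even. Repeat this on the unsigned points, and sign the last bounded number of points in a balanced way. The full signed sum has norm at most $C\log k$. Keeping one sign class thus halves the number of points and changes the mean of $\Gamma$ by at most $C(\log k)/k$.

By the law of large numbers, for large $i$ there are $2^in$ points whose mean is within $1/n$ of $\int\Gamma=(\lambda_0,(\operatorname{vol}O_j)_j)$. Halving $i$ times adds an error of at most $C(\log n)/n$.
\end{IEEEproof}

\emph{The configurations.}
Choose $M\asymp h^{-3}$ rotations $R_j^+$ at mutual distances at least $6h$. Choose $R_j^-$ at distance $h$ from $R_j^+$. Let $O_j^\pm$ be the balls of radius $h/20$ about these points, and let $v\asymp h^3$ be their volume. For small $h$ we have $Mv\le1/3$.

Apply Lemma \ref{lem:flat} to these $2M$ balls. If $C_0$ is large, at most $M/2$ of them contain fewer than $p:=\lceil nv/2\rceil$ points of $\mathbf P$. Discard the corresponding pairs, and again write $M\asymp h^{-3}$ for the number of pairs. Choose a list $X_j^\pm$ of $p$ points of $\mathbf P$ in each remaining ball. Note that $p/n\asymp h^3$ and $Mp\le n/3$.

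Reserve $M$ blocks of $p$ cameras in $A$, and likewise in $B$. For $s,s'\in\{\pm1\}^M$, let block $j$ of $A$ see $X_j^{s_j}$ and block $j$ of $B$ see $X_j^{-s'_j}$. The other cameras see the remaining points of $\mathbf P$. This defines $\Q(s,s')$ and gives (a). Property (b) holds with
\[
F^0:=F_{\mathbf P},\qquad g_s:=\frac12\sum_js_j\T\mu_j,
\]
where $\mu_j$ has mass $1/n$ at each point of $X_j^+$ and mass $-1/n$ at each point of $X_j^-$.

\emph{Filtering.}
Let $S_h$ be convolution with a smooth probability density that depends only on the angle, is supported on angles at most $h$, and has $k$th derivatives of size $O(h^{-3-k})$. It commutes with $\T$ and $\Lap$. Put
\[
W:=h^4\Lap^2S_h,\qquad w_j:=W\T\mu_j .
\]
The kernel of $W$ has mean zero and bounded $L^1$ norm, so
\begin{equation}\label{eq:W}
\|Wf\|_2\le C\osc f .
\end{equation}
The functions $S_h\mu_j$ have disjoint supports of volume $O(h^3)$ and gradients of size $O(1/h)$. By Lemma \ref{lem:mult}, $l^2(l+1)^2|\lambda_l|\le C\sqrt{l(l+1)}$. Therefore, for $x\in\R^M$,
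\begin{equation}\label{eq:upper}
\Big\|\sum_jx_jw_j\Big\|_2\le Ch^4\Big\|\nabla\sum_jx_jS_h\mu_j\Big\|_2\le Ch^{9/2}|x| .
\end{equation}

For a lower bound, let $L:=\lfloor1/(2h)\rfloor$ and $L\le l\le2L$. Since $lh\le1$, the formula for $\chi_l$ shows that $S_h$ acts on $\mathcal H_l$ as a scalar not less than $\cos1$. Put $e_l:=(\sum_{|m|\le l}m^2)^{1/2}\asymp l^{3/2}$. By \eqref{eq:U}, $U_l$ is $e_l$-Lipschitz, and $\|U_l(R_j^+)-U_l(R_j^-)\|_F\ge0.9\,e_lh$. Hence
\[
\Big\|\int U_l\,d\mu_j\Big\|_F\ge\frac pn(0.9-0.1)e_lh\ge ch^3l^{1/2}.
\]
The projection of $\mu_j$ on $\mathcal H_l$ has squared norm $(2l+1)\|\int U_l\,d\mu_j\|_F^2$. Parseval's identity and Lemma \ref{lem:mult} now give
\begin{equation}\label{eq:lower}
\|w_j\|_2^2\ge ch^{14}L^{10}\sum_{l=L}^{2L}\lambda_l^2\ge ch^9 .
\end{equation}

\emph{Choice of $\mathcal S$.}
Let $s,s'$ be independent uniform sign vectors, and put $\xi:=\|\sum_j(s_j-s'_j)w_j\|_2$. By \eqref{eq:lower}, $\mathbb E\xi^2\ge cMh^9\ge ch^6$. By \eqref{eq:upper}, $\xi$ is a convex $Ch^{9/2}$-Lipschitz function of the signs. Talagrand's inequality \cite[Theorem 4.7]{LT} bounds the probability that $\xi$ differs from its median by more than $t$ by $4\exp(-ct^2/h^9)$. For small $h$, the median is therefore at least $ch^3$, and
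\[
\Pr(\xi\le c'h^3)\le4\exp(-ch^{-3})
\]
for some $c'>0$. Draw $\lceil2^{c''h^{-3}}\rceil$ sign vectors independently, with $c''>0$ small. By a union bound, with positive probability all pairs have $\xi>c'h^3$. Take such a sample as $\mathcal S$. Since $\xi=2\|W(g_s-g_{s'})\|_2$, property (c) follows from \eqref{eq:W}.

\section{Proof of Theorem \ref{thm:track}}\label{app:track}

\emph{Upper bounds in (ii) and (iii).}
We apply Lemmas \ref{lem:entropy} and \ref{lem:multi} three times, with the least admissible $B_k$. A sufficiently large constant $C_4$ ensures the rate condition of Lemma \ref{lem:multi} in each case. If the tolerance $\delta_0$ chosen below exceeds one, the desired bound already follows from $\varepsilon^*\le\max\rho$.

First, take $h^4=C_4q^2\sigma$ and $\delta_k=2^{-k/14}h^3$. Let $k^*$ be the first index with $a_{k^*}\le h^3$. The bound for $\K$ and \eqref{eq:H1} give $B_k\le1+Ch^{-3}2^{-11k/10}$. Hence $\sum_kB_k/a_k\le Ch^{-4}$, and
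\[
\varepsilon^*\le C(qh^3+q^2\Delta\sigma)\le Cq^3(\sigma^{3/4}+\Delta\sigma).
\]

Second, consider the other term of the minimum in (iii). We may assume $n\le\sigma^{-3/4}$, since otherwise the first term is smaller. Take
\[
\delta_k=\delta:=C_4q^2n^{1/3}\sigma\Lambda^{7/2},\qquad
h=n^{2/3}\delta,\qquad \delta\le a_{k^*}<2\delta .
\]
There are $O(\Lambda)$ streams. The bound $B_0\le Cn\Lambda$ and \eqref{eq:H2} give $\sum_kB_k/a_k\le Cn^{1/3}\Lambda^{7/2}/\delta$. Thus $\varepsilon^*\le C(q\Lambda\delta+q^2\Delta\sigma)$, as required.

Third, suppose that there is no corner. Take $h=1$, $\delta_k=\delta:=C_4q^2\sigma\Lambda^3$ and $\delta\le a_{k^*}<2\delta$. By \eqref{eq:H3}, $\sum_kB_k/a_k\le C\Lambda^3/\delta$. Again $\varepsilon^*\le C(q\Lambda\delta+q^2\Delta\sigma)$, which is the bound in (ii).

\emph{Upper bound in (i).}
With $\Phi$ from \eqref{eq:finite}, put $u_i(t):=\min\{t,1\}\Phi(Q_i(t))$. Let the integer $L_0$ be a Lipschitz constant for all coordinates of these signals. Use a breadth-first tree and a period $a$, and put $z_i(m):=0$ for $m\le0$.

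At time $ma$, camera $i$ averages $u_i(ma)$ and the values $z_j(m-1)$ of its children, weighted as in Appendix \ref{app:multi}. It rounds each coordinate down to a multiple of $a$, obtaining $z_i(m)$. By induction, each coordinate of $z_i(m)-z_i(m-1)$ is at most $L_0a$ in absolute value, because both averaging and rounding down preserve this bound. The increments thus take at most $(2L_0+1)^D$ values, and can be sent within one period if $a=C\sigma$. The increments of the root are relayed down the tree.

Each hop adds at most $(L_0+1)a$ to the error in each coordinate. For large $t$, every camera therefore knows $\frac1n\sum_i\Phi(Q_i(t))$, and hence $F_t$, within $C\Delta\sigma$.

\emph{Lower bounds from delay.}
Every camera is at distance at least $\Delta/2$ from one of the two ends of a diameter. Hence some camera $i$ has $p:=\lfloor n/2\rfloor$ cameras at distance at least $\Delta/2$. We call these cameras far. The estimate $\bar R_i(t)$ does not depend on how their targets move after time $t-a$, where $a:=\Delta\sigma/2\le1/2$. Fix $t\ge T+1$.

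For the Euclidean mean, use rotations about one axis through angles $\alpha_j$, and put $w:=\frac1n\sum_je^{\mathrm i\alpha_j}$. The cost is affine in $w$, and its minimum is $2-2|w|$. Give the far targets the angle $\pi$. Give the others the angle $0$, except that two of them have angles $\pm\pi/3$ if $n$ is odd. During the last $a$ time units, turn all far targets by $a$ or all by $-a$. The two outcomes are $w_\pm=\frac pn(1-e^{\pm\mathrm ia})$, and camera $i$ gives the same estimate in both. The sum of its two excess losses is at least
\[
4\big(|w_+|-|\operatorname{Re}w_+|\big)
=\frac{8p}n\sin\frac a2\Big(1-\sin\frac a2\Big)\ge ca .
\]
This completes (i).

For a general loss, fix a half-turn $\Pi$ and an equidistributed sequence $(P_j)$. Let the far cameras see $P_1,\dots,P_p$, let $p$ others see $\Pi P_1,\dots,\Pi P_p$, and let the remaining camera, if any, see $I$. Let $R:=\bar R_i(t)$ for this static motion. By symmetry, $|F_t(R)-F_t(\Pi R)|\le C/n$.

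The function $Q\mapsto\ell_Q(R)-\ell_Q(\Pi R)$ is Lipschitz, nonconstant, and smooth off a closed null set. Up to an isometry it does not depend on $R$. Hence there is a ball of radius $c$ on which it is smooth with gradient of length at least $c$. For large $n$, at least $cn$ far targets lie in the concentric ball of half the radius. Move them a distance $ca$ up the gradient during the last $a$ time units. The estimate remains $R$, but now $F_t(R)-F_t(\Pi R)\ge ca-C/n$. Enlarging $C$ to cover small $n$, we obtain
\begin{equation}\label{eq:delay}
\varepsilon^*\ge c\Delta\sigma-C/n
\end{equation}
for every loss. This completes (ii).

\emph{Lower bound from the bottleneck.}
Suppose that the loss has a corner, and let $A,B$ be a partition attaining $b$. Put $h^4=c_1\sigma/b$, with $c_1>0$ small. We claim that
\begin{equation}\label{eq:cut}
\varepsilon^*\ge ch^3-C(\log n)/n .
\end{equation}
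If $nh^3<C_0\log n$, this holds for large $C$ because the right side is negative. Otherwise Lemma \ref{lem:hard} applies.

Let an observer achieve error $\varepsilon$ from time $T$ on. Put $t_m:=T+2hm$ for $1\le m\le N$. For sequences $\mathbf s,\mathbf s'\in\mathcal S^N$, consider the motion that is static until $t_1$, equals $\Q(s_m,s'_m)$ at time $t_m$, and follows shortest geodesics in between. By Lemma \ref{lem:hard}(a) it is admissible. The measurements in $A$ depend only on $\mathbf s$, and those in $B$ only on $\mathbf s'$.

Fix a camera $i\in A$ and an $h^4$-net of $SO(3)$ with $O(h^{-12})$ points. For each motion $(\mathbf s,\mathbf s)$, record all bits that cross the partition by time $t_N$. Also record a nearest net point to each $\bar R_i(t_m)$. The record has at most
\[
\frac{2bT}\sigma+N\Big(4c_1h^{-3}+C\log\frac1h\Big)
\]
bits, whereas $\log|\mathcal S^N|\ge cNh^{-3}$. Choose $c_1$ small, which also makes $h$ small, and then let $N$ be large. Two different sequences $\mathbf s,\mathbf s'$ then have the same record.

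By induction over the slots, the same bits also cross the partition in the motions $(\mathbf s,\mathbf s')$ and $(\mathbf s',\mathbf s)$. In the first of these, camera $i$ behaves as in $(\mathbf s,\mathbf s)$. In the second, it behaves as in $(\mathbf s',\mathbf s')$.

Choose $m$ with $s_m\ne s'_m$, and put $g:=g_{s_m}-g_{s'_m}$. At time $t_m$ the two mixed motions have costs $F^0+g$ and $F^0-g$. The corresponding estimates $R,R'$ of camera $i$ satisfy $d(R,R')\le2h^4$ and
\[
g(R)\le\min g+\varepsilon+\osc F^0,\qquad
g(R')\ge\max g-\varepsilon-\osc F^0 .
\]
The function $g$ is a difference of two costs, so it is $C$-Lipschitz. Lemma \ref{lem:hard} now gives
\[
ch^3\le\osc g\le2\varepsilon+C\frac{\log n}n+Ch^4 .
\]
For small $c_1$ the last term can be absorbed, which proves \eqref{eq:cut}. Averaging \eqref{eq:delay} and \eqref{eq:cut} gives the lower bound in (iii).

\end{document}
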